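# An $N^{-3/4}$ Noise Floor for Momentum-Free Muon with Rank-One Gradients in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein-penalized steepest descent moves along the polar factor of an average of $N$ stochastic gradients. Its known guarantee stops at the sampling error $N^{-1/2}$. Suppose that the sample gradients have rank one, light tails and a Wasserstein Lipschitz law. We show that the linear penalty then reaches gradient norm $O(N^{-3/4}\log N)$ for matrices of every fixed size, with a constant that depends on the size and is not explicit. For large $N$, matrices with at least two rows and columns, bounded step lengths and polynomially many steps, no penalty improves the exponent $3/4$. The main tool is a quadratic growth inequality for the nuclear norm averaged over a Gaussian series of rank-one matrices. It is uniform over all such series, and it fails for rank two.

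## 1 Introduction

We study the problem

$$\min_{\mathbf B\in\mathbb R^{m\times n}} f(\mathbf B),\qquad f(\mathbf B)=\mathbb E f(\mathbf B,\xi),$$

where $\mathbb E\nabla f(\mathbf B,\xi)=\nabla f(\mathbf B)$ and $f(0)-\inf f\le\Delta$. Throughout, $\|\cdot\|$ is the nuclear norm and $\mathbb P_{\mathbf B}$ is the law of $\nabla f(\mathbf B,\xi)$. If $U\Sigma V^\top$ is the SVD of $\mathbf G$ restricted to its nonzero singular values, we put $\operatorname{pol}(\mathbf G)=UV^\top$.

Hu [6] derives several methods from distributionally robust subproblems. Those built on the Wasserstein distance and the nuclear norm all have the following form.

**Algorithm 1** Spectral descent with a step-length rule

1. Set $\mathbf B_0=0$.
2. **for** $t=0,\dots,T-1$ **do**
3. &emsp;Average $N$ fresh sample gradients at $\mathbf B_t$ to obtain $\overline{\mathbf G}_t$.
4. &emsp;Choose $\alpha_t\ge0$ as a function of $\|\overline{\mathbf G}_t\|$ and the earlier batches.
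5. &emsp;Set $\mathbf d_t=-\alpha_t\operatorname{pol}(\overline{\mathbf G}_t)$ and $\mathbf B_{t+1}=\mathbf B_t+\mathbf d_t$.
6. **end for**

This is stochastic spectral descent [2], or Muon [7] without momentum. We use Hu's two assumptions and add a third.

**Assumption 1** (Wasserstein Lipschitz gradient). *With the nuclear norm as transport cost, $W_1(\mathbb P_{\mathbf B},\mathbb P_{\mathbf B'})\le L_w\|\mathbf B-\mathbf B'\|_{op}$ for all $\mathbf B,\mathbf B'$.*

**Assumption 2** (Light tails). *For some $a>1$ and $A$, and all $\mathbf B$, we have $\mathbb E_{\mathbf G\sim\mathbb P_{\mathbf B}}\exp(\|\mathbf G\|^a)\le A$.*

**Assumption 3** (Rank one). *Every $\mathbb P_{\mathbf B}$ is supported on matrices of rank at most one.*

Assumption 3 holds when each sample loss depends on $\mathbf B$ through a single product $\mathbf Bh$, as in a fully connected layer [6, Appendix E]. It generally fails for shared weights.

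Theorem 8 of [6] bounds the gradient norm by a term that vanishes with $T$, plus a multiple of a bound $C_t$ on the sampling error $\|\overline{\mathbf G}_t-\nabla f(\mathbf B_t)\|$. This leaves a floor of order at least $N^{-1/2}$, so accuracy $\varepsilon$ calls for $N\gtrsim\varepsilon^{-2}$. We determine how far the exponent can be improved under Assumptions 1–3, for fixed $m,n\ge2$.

- A constant step length lowers the floor to $O(N^{-3/4}\log N)$ (Theorem 3). Batches of size $\tilde O(\varepsilon^{-4/3})$ suffice, with $O(\varepsilon^{-4})$ samples in total.
- For large $N$ and polynomially many steps, no rule with bounded step lengths does better, up to logarithms (Theorem 4).

The scale $N^{-1/2}$ also appears in later analyses. Zhang and Lin [13] obtain the optimal sample complexity with momentum $\beta$, taking $N/(1-\beta)$ of order $\varepsilon^{-2}$ when the variance is finite. Do, Dereich and Jentzen [4] bound the mean square error of Newton–Schulz variants with a $1/N$ term, and show that fixed batches can prevent convergence. Pethick [10] uses rank-one sample gradients to compare noise levels in different norms.

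Descent below the noise level is known for special noise laws. Bernstein et al. [1] prove it for sign descent with symmetric unimodal noise, and Xie [11] computes the mean polar update under isotropic Gaussian noise. We assume no symmetry and no lower bound on the covariance.

## 2 Formulation Using a First Order Wasserstein Distance Regularization

Let $\mathbb P_{t,N}$ be the empirical law of the batch. For a convex, increasing, differentiable penalty $\psi$, the robust subproblem is

$$\min_{\mathbf d}\ \sup_{\mathbb Q}\Big\{\mathbb E_{\mathbf G\sim\mathbb Q}\langle\mathbf d,\mathbf G\rangle-\psi\big(W_1(\mathbb P_{t,N},\mathbb Q)\big)\Big\}.\tag{P}$$

It is solved as in [6, Section 4]. At distance $w$ from $\mathbb P_{t,N}$, the expectation is at most $\langle\mathbf d,\overline{\mathbf G}_t\rangle+w\|\mathbf d\|_{op}$, and a translate of $\mathbb P_{t,N}$ attains this value. By Fenchel's inequality, a minimizer is

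$$\mathbf d_t=-\psi'(\|\overline{\mathbf G}_t\|)\operatorname{pol}(\overline{\mathbf G}_t).$$

Every such penalty therefore gives an instance of Algorithm 1. Hu treats powers $p>1$. Our upper bound uses the endpoint $\psi(w)=\eta w$, for which $\alpha_t=\eta$.

## 3 Growth of the Nuclear Norm under Rank-One Noise

Write $\mu=\mathbb E\overline{\mathbf G}$. Since $\|\operatorname{pol}(\overline{\mathbf G})\|_{op}\le1$,

$$\langle\mu,\operatorname{pol}(\overline{\mathbf G})\rangle\ge\|\overline{\mathbf G}\|-\|\overline{\mathbf G}-\mu\|.\tag{1}$$

So the method descends on average if a small shift increases the expected norm of the noise. The next theorem quantifies this increase.

**Theorem 1.** *For all $m,n$ there is $c>0$ with the following property. Let $R_1,\dots,R_J\in\mathbb R^{m\times n}$ be any finite family of matrices of rank at most one. Let $Z=\sum_jg_jR_j$ with independent standard Gaussian $g_j$, and let $\rho^2=\sum_j\|R_j\|^2$. Then, for every $M\ne0$,*

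$$\mathbb E\|Z+M\|-\mathbb E\|Z\|\ \ge\ c\,\frac{\|M\|^2}{\|M\|+\rho}.$$

**Remark 1.** The exponent two is optimal already for scalars. The rank condition cannot be relaxed. For the rank-two series

$$Z=\begin{pmatrix}g_1&g_2\\g_2&-g_1\end{pmatrix}$$

we have $\|Z+\tau I\|=2\max\{|g|,\tau\}$, so the increase is at most $\tau^3/3$.

The closest inequality we know is Haagerup's complex uniform convexity of the trace class (see [3]). It averages over a complex phase multiplying $M$. In Theorem 1 the shift is real and fixed, and the covariance of $Z$ may be arbitrarily degenerate.

## 4 Convergence of MUON beyond the Sampling Error

We pass from batches to Gaussian matrices through the following published result.

**Theorem 2** (Zhai [12, Theorem 1.1]). *Let $X_1,\dots,X_N\in\mathbb R^d$ be i.i.d. and centered, with Euclidean norm at most $b$. Let $Z$ be centered Gaussian with the same covariance. Then the Euclidean $W_2$ distance between $N^{-1/2}\sum_iX_i$ and $Z$ is at most $5\sqrt d\,b(1+\log N)/\sqrt N$.*

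**Theorem 3.** *Suppose Assumptions 1–3 hold, with $L_w,\Delta>0$. Let $N\ge2$ and $\delta\in(0,1)$. Run Algorithm 1 with $\alpha_t=\sqrt{\Delta/(L_wT)}$, and put*

$$r_T=\sqrt{\frac{L_w\Delta}{T}}+\frac{\log(1/\delta)}T.$$

*With probability at least $1-\delta$,*

$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(\mathbf B_t)\|\le C\left(r_T+\frac{\sqrt{r_T}}{N^{1/4}}+\frac{\log N}{N^{3/4}}\right),$$

*where $C$ depends only on $m$, $n$ and $A$.*

### 4.1 A Lower Bound for All Bounded Step-Length Rules

**Theorem 4.** *Let $m,n\ge2$, $\ell=\lfloor\min\{m,n\}/2\rfloor$ and $\Lambda=\log(100\ell T)$. Suppose $N\ge512\,\ell\Lambda$. There is a problem with the following properties.*

1. *Each sample loss is a convex function of a single product $\mathbf Bh$. Assumptions 1–3 hold with $L_w=1$, $a=3/2$ and an absolute constant $A$, and $\Delta=3/2$.*
2. *Take any rule in Algorithm 1 such that $\alpha_t\le1$ whenever $\|\overline{\mathbf G}_t\|\le1$. With probability at least $0.9$,*

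$$\min_{0\le t\le T}\|\nabla f(\mathbf B_t)\|\ge\frac1{100\,\Lambda^{1/4}}\Big(\frac\ell N\Big)^{3/4}.$$

This covers the steps of [6, Theorems 3 and 5] for all $p$ and all $\kappa\ge1$. It also covers the thresholded step of [6, Theorem 7] for every nonnegative threshold.

**Corollary 1.** *Fix $m,n\ge2$ and $L_w,\Delta,A,\delta$. Under Assumptions 1–3, Algorithm 1 with a constant step length reaches average gradient norm at most $\varepsilon$, with probability $1-\delta$, using*

$$N=O\big(\varepsilon^{-4/3}\log^{4/3}(1/\varepsilon)\big),\qquad NT=O(\varepsilon^{-4}).$$

*Conversely, suppose $512\Lambda\le N/\ell<(100\varepsilon)^{-4/3}\Lambda^{-1/3}$. On the problem of Theorem 4, every rule allowed there fails to visit a point of gradient norm at most $\varepsilon$, with probability at least $0.9$.*

Both parts follow by substitution into Theorems 3 and 4.

**Remark 2.** The bounds match in the exponent of $N$, but not in the dimension. The constant in Theorem 1 comes from a compactness argument, and we do not know whether the factor $\ell^{3/4}$ is attainable. For the pure powers $p>1$ we prove only the lower bound. Theorem 4 concerns Algorithm 1, and it needs some lower limit on $N$: for $N=1$ and rank-one gradients, the quadratic penalty gives ordinary SGD.

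## A Proof of Theorem 1

After padding with zeros, we may take $m=n$. For a matrix $M$ and $\tau>0$, put

$$D(Y)=\|Y+\tau M\|+\|Y-\tau M\|-2\|Y\|\ge0.$$

Given a full SVD $Y=\sum_{i=1}^n\sigma_iu_iv_i^\top$ with $\sigma_1\ge\dots\ge\sigma_n$, write $H^{il}=u_i^\top Hv_l$ for any matrix $H$.

**Lemma 1.** *For $i\ne l$,*

$$|M^{il}-M^{li}|\le\frac{\sqrt{D(Y)(\sigma_i+\sigma_l)}}{\tau}+\frac{D(Y)}{2\tau}.$$

*If $\sigma_n=0$, then also $|M^{nn}|\le D(Y)/(2\tau)$.*

*Proof.* Work in the singular bases. Pair a matrix $W$ with the orthogonal matrices that rotate the $(i,l)$ plane and fix the other coordinates. This gives

$$\|W\|\ge\sqrt{(W^{ii}+W^{ll})^2+(W^{il}-W^{li})^2}+\sum_{h\ne i,l}W^{hh}.$$

Add these inequalities for $W=Y\pm\tau M$ and use the triangle inequality in $\mathbb R^2$:

$$\tfrac12D(Y)+\sigma_i+\sigma_l\ge\sqrt{(\sigma_i+\sigma_l)^2+\tau^2(M^{il}-M^{li})^2}.$$

Squaring proves the first claim. For the second, pair $Y\pm\tau M$ with the matrices $\operatorname{diag}(1,\dots,1,\pm1)$. □

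We also use a standard consequence of the monotonicity and uniform finiteness theorems [5, Chapter 3].

**(F)** *If $F(\theta,s)$ is a real semialgebraic function, with $s\in\mathbb R$, there is a number $K$ with the following property. For every $\theta$, the domain of $F(\theta,\cdot)$ splits into at most $K$ points and intervals, on each of which the function is continuous and monotone.*

In particular, the integral of $|\partial_sF|$ over an interval is at most $K$ times the oscillation of $F$ there.

**Lemma 2.** *For all $n,J$ there is $c>0$ with the following property. Let $R_1,\dots,R_J$ have rank at most one and norm at most one, and let $Z(g)=\sum_jg_jR_j$. If $\|M\|=1$ and $0<\tau\le1$, then*

$$\int_{[-1,1]^J}D(Z(g))\,dg\ge c\tau^2.$$

*Proof.* Put $\mathcal E(g)=D(Z(g))/\tau^2$. If the lemma fails, there is a sequence of data $(R_j,M,\tau)$ along which $\int\mathcal E\to0$. We suppress the index and pass to subsequences freely. All limits refer to this sequence.

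We may assume $\det Z(g)\not\equiv0$. To arrange this, append $n$ matrices $\theta e_ie_i^\top$ and replace $J$ by $J+n$. As $\theta\to0$, the new integral tends to $2^n$ times the old one, so a small enough $\theta$ at each index preserves $\int\mathcal E\to0$.

**Step 1: make one monomial dominate in each degree.** Reading the structure of a matrix from the leading terms of its minors is a familiar device in combinatorial matrix theory; see [9].

Write $R_j=p_jq_j^\top$ and $g^I=\prod_{j\in I}g_j$. By the Cauchy–Binet formula,

$$\wedge^kZ(g)=\sum_{|I|=k}g^IC_I,\qquad C_I=\Big(\bigwedge_{j\in I}p_j\Big)\Big(\bigwedge_{j\in I}q_j\Big)^\top.\tag{2}$$

Each $C_I$ has rank at most one. For each $k\le n$, some $C_I$ with $|I|=k$ is nonzero.

Let $S\to\infty$ so slowly that $e^{JS}\int\mathcal E\to0$. Draw $\log\theta_1,\dots,\log\theta_J$ independently and uniformly from $[-S,0]$, and consider the box $\prod_j[-\theta_j,\theta_j]$.

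Each vertex of this box has density at most $e^{JS}$ on the cube, and so does a uniform point of each edge. The expected value of $\mathcal E$ at each vertex, and its expected average on each edge, therefore tend to zero.

For $I\ne I'$ with nonzero coefficients, the numbers $\theta^I\|C_I\|$ and $\theta^{I'}\|C_{I'}\|$ are within a factor $e^{\sqrt S}$ of each other with probability at most $2/\sqrt S$.

By Markov's inequality and a union bound, we can fix $\theta$ and replace $R_j$ by $\theta_jR_j$ so that the following hold.

- **(a)** $\mathcal E\to0$ at every vertex of $[-1,1]^J$, and the integral of $\mathcal E$ along every edge tends to zero.
- **(b)** For $1\le k\le n$ there is a fixed set $I_k$ of size $k$ such that $c_k=\|C_{I_k}\|>0$, and $\|C_I\|=o(c_k)$ for every other $I$ of size $k$.

We still have $\|R_j\|\le1$. Put $I_0=\emptyset$.

**Step 2: the polar factors at the vertices.** Multiply all the data on the left and right by orthogonal matrices so that $Z(1,\dots,1)$ is diagonal, with nonnegative decreasing entries. Pass to a subsequence with $M\to M_*$. Then $\|M_*\|=1$.

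Let $E_k$ be the orthogonal projection onto $e_1\wedge\dots\wedge e_k$. The matrix $\wedge^kZ(1,\dots,1)/c_k$ is diagonal and nonnegative, with its largest entry first. By (b), it is within $o(1)$ of the rank-one matrix $C_{I_k}/c_k$, which has norm one. Hence $C_{I_k}/c_k\to E_k$, and uniformly on the cube,

$$\wedge^kZ(g)/c_k=g^{I_k}E_k+o(1).\tag{3}$$

For $k<n$, the two largest singular values of $\wedge^kZ(g)$ have ratio $\sigma_{k+1}/\sigma_k$. So (3) has three consequences, uniformly over the points of the cube with $|g^{I_k}|=1$:

- eventually $\sigma_k>\sigma_{k+1}$, where $\sigma_{n+1}=0$;
- $(u_1\wedge\dots\wedge u_k)(v_1\wedge\dots\wedge v_k)^\top\to g^{I_k}E_k$;
- the leading $k$-dimensional left and right singular subspaces both tend to $\operatorname{span}(e_1,\dots,e_k)$.

At a vertex $g$ these statements hold for every $k$. Therefore

$$\operatorname{pol}(Z(g))\to Q_g=\operatorname{diag}\big(g^{I_i}g^{I_{i-1}}\big)_{i=1}^n.$$

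By (a) and Lemma 1, $Q_gM_*$ is symmetric at every vertex. The vertex $(1,\dots,1)$ has $Q_g=I$. Thus $M_*$ is symmetric and commutes with every $Q_g$.

**Step 3: choose an edge.** Let $k+1$ be the index of the last nonzero row of $M_*$, so $0\le k<n$. Write

$$M_*e_{k+1}=w+\gamma e_{k+1}\ne0,\qquad w\in\operatorname{span}(e_1,\dots,e_k).\tag{4}$$

We will show that $\gamma=0$ and $w=0$.

Since $|I_{k+1}|>|I_k|$, there is $j\in I_{k+1}\setminus I_k$. For $s\in[-1,1]$, let $Y(s)$ be $Z(g)$ with $g_j=s$ and all other coordinates equal to one. Write $\mathcal E(s)$ for the corresponding value of $\mathcal E$, and put $O(s)=\operatorname{pol}(Y(s))$.

By Step 2, $O(1)\to I$ and $O(-1)\to Q$, where $Q$ is diagonal and $Qe_{k+1}=-e_{k+1}$. Since $Q$ commutes with $M_*$, we also have $Qw=-w$.

Because $j\notin I_k$, we have $g^{I_k}=1$ on the whole edge. If $k\ge1$, the gap $\sigma_k>\sigma_{k+1}$ and the convergence of the leading $k$-dimensional subspaces therefore hold uniformly in $s$.

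The function $s\mapsto D(Y(s))$ is $4$-Lipschitz and at most $2$, so its integral is at least $(\max_sD)^2/16$. By (a), $\max_sD(Y(s))=o(\tau)$. Lemma 1 now gives, in the singular bases of $Y(s)$ and uniformly in $s$,

$$|M^{il}-M^{li}|\le\sqrt{\mathcal E(s)(\sigma_i+\sigma_l)}+o(1).\tag{5}$$

Finally, $\det Y(s)$ is affine in $s$ and nonzero at the endpoints. It has at most one zero $s_0$. That zero is simple, so $Y(s_0)$ has rank $n-1$. Away from $s_0$, the matrix $O(s)$ is smooth.

**Step 4: a variation estimate.** Let $\mathcal I$ be either $\{1,\dots,k\}$ or $\{k+1,\dots,n\}$. Let $P_L(s)$ and $P_R(s)$ project onto the left and right singular vectors with indices in $\mathcal I$. Let $H$ be a bounded sequence of matrices, independent of $s$, such that uniformly in $s$,

$$|H^{il}-H^{li}|\le C\sqrt{\mathcal E(s)(\sigma_i+\sigma_l)}+o(1)\qquad(i,l\in\mathcal I).\tag{6}$$

We claim that $\phi(s)=\langle P_LOP_R,H\rangle$ satisfies

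$$\int_{[-1,1]\setminus\{s_0\}}|\phi'(s)|\,ds\to0.\tag{7}$$

The entries of $O$, $P_L$ and $P_R$ are semialgebraic functions of $(Y(0),R_j,s)$. The first matrix is bounded, and the other two have oscillation $o(1)$. By (F),

$$\int\|\dot O\|=O(1),\qquad\int\big(\|\dot P_L\|+\|\dot P_R\|\big)=o(1).$$

Differentiating the polar decomposition gives $\dot O^{il}=(R_j^{il}-R_j^{li})/(\sigma_i+\sigma_l)$. Consequently

$$\chi(s):=\frac{d^2}{ds^2}\|Y(s)\|=\langle\dot O,R_j\rangle=\sum_{i<l}(\dot O^{il})^2(\sigma_i+\sigma_l).$$

Since $\|Y(s)\|$ is convex and $1$-Lipschitz, $\int\chi\le2$. The array $\dot O^{il}$ is skew, so (6) gives

$$|\langle P_L\dot OP_R,H\rangle|\le\sum_{\substack{i<l\\ i,l\in\mathcal I}}|\dot O^{il}|\,|H^{il}-H^{li}|\le Cn\sqrt{\mathcal E\chi}+o(1)\|\dot O\|.$$

By Cauchy–Schwarz and (a), the integral of the right side tends to zero. The remaining terms of $\phi'$ contain $\dot P_L$ or $\dot P_R$. This proves (7).

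**Step 5: $\gamma=0$.** Take $\mathcal I=\{k+1,\dots,n\}$ and $H=M$. Then (6) follows from (5). The rows of $M_*$ after row $k+1$ vanish, so $\phi(1)\to\gamma$ and $\phi(-1)\to-\gamma$.

If $s_0$ exists, both one-sided limits of $O$ there have the form $\sum_{i<n}u_iv_i^\top\pm u_nv_n^\top$. By Lemma 1, the jump of $\phi$ is at most $2|M^{nn}|\le D(Y(s_0))/\tau=o(1)$. Together with (7), this gives $\gamma=0$.

**Step 6: $w=0$.** We may assume $k\ge1$. For $i\le k<l$, the uniform convergence of the singular subspaces gives

$$M^{il}=(u_i^\top w)(v_l^\top e_{k+1})+o(1),\qquad M^{li}=(u_l^\top e_{k+1})(v_i^\top w)+o(1).$$

Also $\sum_{l>k}(v_l^\top e_{k+1})^2\to1$. For each $s$, choose $l>k$ with $|v_l^\top e_{k+1}|\ge1/(2\sqrt n)$, and put

$$\lambda=\frac{u_l^\top e_{k+1}}{v_l^\top e_{k+1}},\qquad z_i=u_i^\top w-\lambda\,v_i^\top w.$$

By (5) and $\sigma_l\le\sigma_i$, we have $|z_i|\le C\sqrt{\mathcal E(s)\sigma_i}+o(1)$ for all $i\le k$. The matrix $H=ww^\top$ satisfies

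$$H^{ih}-H^{hi}=z_i(v_h^\top w)-z_h(v_i^\top w)\qquad(i,h\le k).$$

So (6) holds for $H$ with $\mathcal I=\{1,\dots,k\}$.

This time $\phi$ is continuous at $s_0$, because $\sigma_k>\sigma_{k+1}$ on the whole edge. Moreover $\phi(1)\to|w|^2$ and $\phi(-1)\to w^\top Qw=-|w|^2$. By (7), $w=0$. This contradicts (4). □

*Proof of Theorem 1.* The case $\rho=0$ is trivial, so rescale to $\rho=1$. The law of $Z$ depends only on its covariance $\sum_jR_j\otimes R_j$, whose trace is $\rho^2$. By Carathéodory's theorem for cones, we may take $J=n^4$, allowing zero terms. Then $\|R_j\|\le1$.

Write the shift as $\tau M$ with $\|M\|=1$, and let $\Phi(\tau)=\mathbb E\|Z+\tau M\|-\mathbb E\|Z\|$. By symmetry, $2\Phi(\tau)=\mathbb ED(Z)$. The Gaussian density is at least $(2\pi e)^{-J/2}$ on the cube, so Lemma 2 gives $\Phi(\tau)\ge c\tau^2$ for $\tau\le1$. For $\tau\ge1$, convexity gives $\Phi(\tau)\ge\tau\Phi(1)\ge c\tau$. □

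## B Proof of Theorem 3

Here constants depend only on $m,n,A$. Put $s=N^{-1/2}$ and $h(x)=x^2/(x+s)$. The function $h$ is convex and $1$-Lipschitz on $[0,\infty)$. Assumption 2 implies $\mathbb Ee^{\|\mathbf G\|}\le eA$, so $\|\mathbb E\mathbf G\|$ and $\mathbb E\|\mathbf G\|^2$ are bounded by constants.

**Lemma 3.** *Let $\overline{\mathbf G}$ be the average of $N\ge2$ independent copies of $\mathbf G\sim\mathbb P_{\mathbf B}$, and let $\mu=\mathbb E\mathbf G$. Under Assumptions 2 and 3,*

$$\mathbb E\langle\mu,\operatorname{pol}(\overline{\mathbf G})\rangle\ge c\,h(\|\mu\|)-C\frac{\log^2N}N.$$

*Proof.* By (1), it suffices to prove this bound for $\mathbb E\|\overline{\mathbf G}\|-\mathbb E\|\overline{\mathbf G}-\mu\|$.

Replace $\mathbf G$ by zero whenever $\|\mathbf G\|>2\log N$. This preserves the rank condition and changes $\mathbf G$ by at most $eA/N$ in expected norm. Both sides of the desired inequality change by $O(1/N)$. We may thus assume $\|\mathbf G\|\le2\log N$.

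Let $Z_0$ be centered Gaussian with the covariance of $\overline{\mathbf G}$. By Theorem 2, there is a coupling with $\mathbb E\|\overline{\mathbf G}-\mu-Z_0\|\le C\log^2N/N$. It remains to bound $\mathbb E\|Z_0+\mu\|-\mathbb E\|Z_0\|$.

Put $Z=Z_0+sg\mu$, with $g$ an independent standard Gaussian. Its covariance is $\mathbb E[\mathbf G\otimes\mathbf G]/N$. This is a nonnegative multiple of a point in the convex hull of the compact set

$$\{R\otimes R:\operatorname{rank}R=1,\ \|R\|=1\}.$$

Hence $Z$ has the law of a finite rank-one Gaussian series, with $\rho^2=\mathbb E\|\mathbf G\|^2/N\le Cs^2$.

Let $x=\|\mu\|$. Jensen's inequality gives $\mathbb E\|Z_0\|\le\mathbb E\|Z\|$. By Theorem 1,

$$\mathbb E\|Z_0+\mu\|-\mathbb E\|Z_0\|\ge\mathbb E\|Z+\mu\|-\mathbb E\|Z\|-sx\ge c\,h(x)-sx.$$

Finally, $sx\le\frac c2h(x)+\frac{s^2(x+s)}{2c}\le\frac c2h(x)+\frac CN$. □

*Proof of Theorem 3.* Put $\eta=\sqrt{\Delta/(L_wT)}$, $x_t=\|\nabla f(\mathbf B_t)\|$ and $X_t=\langle\nabla f(\mathbf B_t),\operatorname{pol}(\overline{\mathbf G}_t)\rangle$.

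Assumption 1 implies $\|\nabla f(\mathbf B)-\nabla f(\mathbf B')\|\le L_w\|\mathbf B-\mathbf B'\|_{op}$. Hence

$$f(\mathbf B_{t+1})\le f(\mathbf B_t)-\eta X_t+\tfrac12L_w\eta^2.$$

Summing gives $\sum_{t<T}X_t\le\frac32\sqrt{L_w\Delta T}$.

Let $\mathbb E_t$ denote expectation given the earlier batches. Since $|X_t|\le x_t$, Hoeffding's lemma and Markov's inequality show that, for fixed $\lambda>0$, with probability at least $1-\delta$,

$$\sum_{t<T}\mathbb E_tX_t\le\sum_{t<T}X_t+\frac\lambda2\sum_{t<T}x_t^2+\frac{\log(1/\delta)}\lambda.$$

The $x_t$ are bounded, so $x_t^2\le Ch(x_t)$. Take $\lambda$ to be a small constant and apply Lemma 3. For $\bar x=\frac1T\sum_{t<T}x_t$, convexity of $h$ gives

$$h(\bar x)\le\frac1T\sum_{t<T}h(x_t)\le C\Big(r_T+\frac{\log^2N}N\Big).$$

If $h(\bar x)\le y$, then $\bar x\le y+\sqrt{sy}$. Since $\log^2N/N\le CN^{-3/4}\log N$, the theorem follows. □

## C Proof of Theorem 4

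Rare large gradients are a known way to make a sign step point uphill [8]. We use that bias in one coordinate to cancel the descent in another coordinate, whose mean gradient is much larger.

**The problem.** Put

$$\bar N=\frac N\ell,\qquad q=\frac1{20\bar N},\qquad v_0=\sqrt{8\bar N\Lambda},\qquad\epsilon=\sqrt{\frac q{8v_0}},\qquad\mu_1=\frac\epsilon4,\qquad\mu_2=\frac q8.$$

The hypothesis gives $64\Lambda\le v_0\le\bar N/8$. For a $2\times2$ matrix $B$, let

$$y_\pm(B)=(\mu_1e_1\pm\mu_2e_2)^\top B(e_1\pm e_2).$$

Let $\varphi$ be the convex function that vanishes on $[-1,\infty)$ and has $\varphi'(y)=\max\{-1,y+1\}$ for $y\le-1$.

A sample chooses one of $\ell$ disjoint $2\times2$ diagonal blocks $B$ of $\mathbf B$ uniformly. It then chooses one of four losses uniformly:

$$(g+\epsilon)B_{11},\qquad(\zeta-q/2)B_{22},\qquad2\varphi(y_+(B)),\qquad2\varphi(y_-(B)).$$

Here $g$ is standard Gaussian and $\zeta$ is Bernoulli with mean $q$.

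Each loss is a convex function of a single product $\mathbf Bh$. Its gradient has rank at most one and norm at most $|g|+1$, and is $1$-Lipschitz from the operator norm to the nuclear norm. So Assumptions 1–3 hold with the stated constants.

The objective is the average over the blocks of

$$\frac12\sum_\pm\big(y_\pm(B)+\varphi(y_\pm(B))\big).$$

Since $y+\varphi(y)\ge-3/2$ and $f(0)=0$, we may take $\Delta=3/2$.

Call $\mathbf B$ *good* if it is diagonal and $y(B):=\mu_1B_{11}+\mu_2B_{22}\ge-1$ in every block. At a good point the last two losses have zero gradient. The batch gradient and the next iterate are then diagonal, and

$$\|\nabla f(\mathbf B)\|=\mu_1+\mu_2\ge\frac\epsilon4\ge\frac1{100}\bar N^{-3/4}\Lambda^{-1/4}.$$

It suffices to show that $\mathbf B_0,\dots,\mathbf B_T$ are all good with probability at least $0.9$.

**Regular batches.** Fix a good iterate and a block. Let $n_1,n_2$ count the samples of the first two types in that block. Given these counts, the two diagonal entries of $N\overline{\mathbf G}_t$ in the block are independent:

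$$S_1\sim\mathcal N(n_1\epsilon,n_1),\qquad S_2=K-\beta,\qquad K\sim\operatorname{Bin}(n_2,q),\quad\beta=\frac{n_2q}2.$$

Put $v=|S_1|+|S_2|$. Call the block *regular* if $\bar N/8\le n_1,n_2\le\bar N$ and $v\le v_0$.

Each count is binomial with mean $\bar N/4$. By Chernoff's bounds, the count conditions fail with probability at most $4e^{-\Lambda}$. When they hold, $n_1\epsilon\le v_0/4$ and $\beta<1/2$, and

$$\mathbb P(|S_1-n_1\epsilon|>v_0/2)\le2e^{-\Lambda},\qquad\mathbb P(K>v_0/4)\le e^{-v_0/4}\,\mathbb Ee^K\le2e^{-\Lambda}.$$

Thus a block is irregular with probability at most $8e^{-\Lambda}$.

**Lemma 4.** *Let $X=\mu_1\operatorname{sign}S_1+\mu_2\operatorname{sign}S_2$. For regular $(n_1,n_2,v)$ and $0\le\theta\le v_0$,*

$$\mathbb E\big[e^{\theta X}\mid n_1,n_2,v\big]\le1.$$

*Proof.* The density of $|S_1|$ at $u\ge0$ is proportional to $e^{-u^2/(2n_1)}\cosh(\epsilon u)$. Given $|S_1|=u$, the mean of $\operatorname{sign}S_1$ is $\tanh(\epsilon u)$, which is at most $\epsilon v_0$ in a regular block.

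Given $v$ and $K=j$, the value of $|S_1|$ is $u_j=v-|j-\beta|$. For $j\ge1$ we have $0\le u_0-u_j\le j$. The density at $u_j$ is therefore at most $e^{jv/n_1}\le e^j$ times the density at $u_0$. Also

$$\frac{\mathbb P(K=j\mid n_2)}{\mathbb P(K=0\mid n_2)}\le\frac{(2\bar Nq)^j}{j!}=\frac{10^{-j}}{j!}.$$

The conditional odds of $K\ge1$ are thus at most $e^{e/10}-1<1/3$. Since $S_2>0$ exactly when $K\ge1$, the conditional mean of $\operatorname{sign}S_2$ is at most $-1/2$. Hence

$$\mathbb E[X\mid n_1,n_2,v]\le\frac{\epsilon^2v_0}4-\frac q{16}=-\frac q{32},\qquad X^2\le\frac{\epsilon^2}8+\frac{q^2}{32}\le\frac q{32v_0}.$$

In particular $|\theta X|\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ bounds the conditional expectation by

$$1-\frac{\theta q}{32}+\frac{\theta^2q}{32v_0}\le1.\qquad\square$$

**Conclusion.** At a good iterate, condition on the past and on the triples $(n_1,n_2,v)$ of all blocks. These determine $\|\overline{\mathbf G}_t\|$, and hence $\alpha_t$. The blocks are independent given their counts, so Lemma 4 still applies to each regular block. If all blocks are regular, then $\|\overline{\mathbf G}_t\|\le1/8$ and so $\alpha_t\le1$.

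A step changes $y(B)$ by $-\alpha_tX$. Stop the process at the first iterate that is not good, or just before the first step with an irregular block. By Lemma 4 with $\theta=v_0\alpha_t$, the stopped process $\exp(-v_0\,y(B_t))$ is a nonnegative supermartingale in each block, and it starts at one. By Ville's maximal inequality, its $y$-value reaches $-1$ with probability at most $e^{-v_0}$.

The total probability of stopping within $T$ steps is therefore at most

$$8\ell Te^{-\Lambda}+\ell e^{-v_0}\le0.08+0.01<0.1.$$

Outside this event, all iterates are good. □
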